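# The Saturated Transformer: Walls and Freezing in the Infinite Depth-and-Width Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shaped attention obtains a proportional depth-and-width limit by adding the identity outside a centered, nearly linear Softmax. We ask what happens when the identity is placed inside the Softmax, as a diagonal bias that saturates it. At width $n$, bias $\log n$ and the standard temperature, the token covariance converges to an SDE that neither explodes nor loses rank in finite time. With bias $\kappa\log n$, $\kappa>1$, and logit variance of order $\log n$, a different limit appears: attention is invisible until the covariance reaches an explicit wall. For $\kappa\le2$ the wall reflects the covariance, and attention is spread over many layers. For $\kappa>2$ the covariance jumps off the wall with tail index $2/\kappa$, and a bounded number of layers carry almost all attention between distinct tokens. This dichotomy holds for any fixed number of tokens and every depth-to-width ratio. The limiting law is unique until two faces of the wall are active together. For $\kappa\ge4$ we prove that this never happens, so the limit is globally unique.

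## 1 Introduction

Deep attention networks tend to align their tokens at initialization [3]. When depth $d$ is proportional to width $n$, a natural remedy is to make each attention matrix a small perturbation of the identity. Noci et al. [1] do this with *shaped attention*, which adds the identity to the Softmax, subtracts the uniform matrix, and raises the temperature by a factor $\sqrt n$. The resulting covariance SDE has a cubic drift, and their convergence theorem holds up to a possible explosion.

A footnote in [1] observes that large logits could also bring the Softmax close to the identity, and sets this aside because saturation hinders training. To our knowledge, nobody has asked what the limit would then be. We answer this for *saturated attention*, an ordinary Softmax with a large diagonal bias.

Taylor expansion of the Softmax no longer applies. Mixing is dominated by rare layers, whose frequency is a power of $n$ with an exponent that depends on the current covariance. In the limit, the mixing rate is zero on one side of a surface and infinite on the other.

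Our contributions are the following.

1. At the standard temperature, we show that the bias alone yields a globally defined covariance SDE, without centering or negative attention weights (Theorem 3.1).
2. At lower temperature, we derive a diffusion confined by a wall and identify its boundary behaviour (Theorem 4.2). We know of no earlier reflected or boundary-jump limit for a network's covariance.
3. We prove a freezing transition across layers at bias exactly $2\log n$ (Theorem 4.4).

Section 2 gives the setup and related work. Section 3 treats the standard temperature, Section 4 contains the main results, and Section 5 discusses their scope. All proofs are in the appendices.

## 2 Background

**Setup.** Fix $m\ge2$ tokens and $\gamma\in(0,1)$, with $\lambda^2+\gamma^2=1$. We use the residual attention model of [1],

$$X_{\ell+1}=\lambda X_\ell+\gamma A_\ell X_\ell\tfrac1{\sqrt n}W^V_\ell,\qquad Y_\ell=\tfrac1nX_\ell W_\ell^QW_\ell^{K\top}X_\ell^\top .$$

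Here $X_\ell\in\mathbb R^{m\times n}$, $W^V_\ell\in\mathbb R^{n\times n}$ and $W_\ell^Q,W_\ell^K\in\mathbb R^{n\times n_k}$. All weights are independent standard Gaussians. We change only the attention matrix:

$$A_\ell=\operatorname{Softmax}(bI+\tau^{-1}Y_\ell).$$

The covariance is $V_\ell=\frac1nX_\ell X_\ell^\top$, and $V^{(n)}_t=V_{\lfloor tn\rfloor}$. Throughout, $n_k/\log n\to\infty$, $\tau_0>0$ is fixed, and $V_0$ is a fixed element of the positive definite cone $\mathcal P$.

**The Free Diffusion.** If $A_\ell=I$, the covariance converges to the diffusion with generator [1, 2]

$$\mathcal Lf=\frac c2\sum_{\alpha\le\beta,\ \delta\le\omega}\Sigma_{\rm lin}^{\alpha\beta,\delta\omega}\,\partial_{\alpha\beta}\partial_{\delta\omega}f,\qquad \Sigma_{\rm lin}^{\alpha\beta,\delta\omega}=V^{\alpha\delta}V^{\beta\omega}+V^{\alpha\omega}V^{\beta\delta},$$

where $c=\gamma^2(2-\gamma^2)$.

**Depth Limits of Attention.** He et al. [4] prescribe attention matrices through biases inside the Softmax, but set the query-key product to zero at initialization. Its randomness is what produces our wall. Recent stochastic depth limits for normalized Transformers [5, 6, 7] are diffusions, with no boundary mechanism.

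**Freezing.** Our transition uses the mechanism of the random energy model [8, 9]. Giorlandino and Goldt [10] apply that model across the tokens of one long attention row, and their critical temperature involves essentially our variance $s_i$ below. Here the competing terms are layers, and each large term changes the law of all later ones.

**Boundary Processes.** Brownian motion that jumps off a boundary is classical [11], and invariance principles for it on the half-line appear in [12, 13]. We borrow its representation by a subordinator. We also use Kurtz's idea of combining interior and boundary time into one clock [14]. The main additional difficulty is that our wall has many intersecting faces.

## 3 Warm-Up: a Covariance SDE at the Standard Temperature

Let $\mathcal E$ be the set of ordered pairs of distinct tokens. For $i=(\alpha,\nu)\in\mathcal E$, put

$$D^{\alpha\nu}=V^{\alpha\alpha}+V^{\nu\nu}-2V^{\alpha\nu},\qquad s_i(V)=\frac{V^{\alpha\alpha}D^{\alpha\nu}}{\tau_0^2},\qquad H_i=\mathbf e_\alpha(\mathbf e_\nu-\mathbf e_\alpha)^\top .$$

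Suppose the only off-diagonal attention is a weight $a$ from $\alpha$ to $\nu$. The mean of the next covariance is then

$$\Phi_i(V,a)=\lambda^2V+\gamma^2(I+aH_i)V(I+aH_i)^\top .$$

Its derivative at $a=0$ is $R_i(V)=\gamma^2(H_iV+VH_i^\top)$. We write $\partial_if$ for the derivative of $f$ in the direction $R_i$.

**Theorem 3.1.** *Let $b=\log n$ and $\tau=\tau_0\sqrt{n_k}$. Then $V^{(n)}$ converges in law, in the Skorohod topology on $[0,\infty)$, to the solution of*

$$dV_t=\sum_{i\in\mathcal E}e^{s_i(V_t)/2}R_i(V_t)\,dt+\sqrt c\,\Sigma_{\rm lin}(V_t)^{1/2}dB_t .$$

*The solution stays in $\mathcal P$ for all time, and*

$$\mathbb P\Big(\sup_{t\ge0}\operatorname{tr}V_t\ge r\Big)\le\frac{\operatorname{tr}V_0}{r}.\tag{1}$$

The drift grows exponentially, but it is stabilizing. Within each pair, the token of larger norm has the more variable logit, and so moves faster toward the other.

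## 4 Walled Covariance Limits for Saturated Attention

### 4.1 The Wall

From now on,

$$b=\kappa\log n,\qquad \tau=\tau_0\sqrt{n_k/\log n},\qquad\kappa>1.\tag{2}$$

For $i=(\alpha,\nu)$, define the logit gap, its weight, and the mean weight by

$$G_i=\tau^{-1}(Y^{\alpha\nu}-Y^{\alpha\alpha})-b,\qquad a_i=\frac1{1+e^{-G_i}},\qquad p_i(V)=\mathbb E[a_i\mid V_\ell=V].$$

Lemma A.2 shows that $p_i=n^{-\mathcal I(s_i)+o(1)}$, where

$$\mathcal I(s)=\begin{cases}\kappa-s/2,&s\le\kappa,\\ \kappa^2/(2s),&s\ge\kappa.\end{cases}$$

There are order $n$ layers, so the critical value solves $\mathcal I(s_*)=1$:

$$s_*=\begin{cases}2(\kappa-1),&\kappa\le2,\\ \kappa^2/2,&\kappa\ge2.\end{cases}$$

Write $\bar s=\max_{i\in\mathcal E}s_i$. The *wall* is $\{\bar s=s_*\}$. We assume throughout that $\bar s(V_0)<s_*$.

### 4.2 The Walled Process

Let $\mu_\theta$ be the $\operatorname{Beta}(1-\theta,\theta)$ law for $0<\theta<1$, and the point mass at $0$ for $\theta\ge1$. Define

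$$\mathcal J_if(V)=\int_{[0,1]}\frac{f(\Phi_i(V,a))-f(V)}a\,\mu_{\kappa/s_i(V)}(da),$$

with integrand $\partial_if(V)$ at $a=0$. For $\theta<1$, in terms of the odds $w=a/(1-a)$,

$$\Pi_\theta(da):=\frac{\mu_\theta(da)}a=\frac{\sin\pi\theta}\pi\,w^{-1-\theta}dw.\tag{3}$$

We add an index $0$ for the free diffusion, with $s_0\equiv s_*$, $p_0\equiv1/n$ and $\mathcal J_0=\mathcal L$. An index is *active* at $V$ if it maximizes $s_i(V)$ over $\mathcal E_0=\mathcal E\cup\{0\}$. A *tie* is a point where two pairs in $\mathcal E$ are active.

**Definition 4.1 (Walled Process).** A walled process consists of a càdlàg process $Z$ in $\mathcal P$ and adapted nondecreasing processes $(L_i)_{i\in\mathcal E_0}$, starting from zero, such that:

- $\sum_iL_i(u)=u$;
- $dL_i$ is carried by the times at which $i$ is active;
- $f(Z_u)-\sum_i\int_0^u\mathcal J_if(Z)\,dL_i$ is a martingale for all $f\in C_c^\infty(\mathcal P)$.

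Its covariance at depth-to-width ratio $t$ is $V_t=Z_{\sigma(t)}$, where $\sigma(t)=\inf\{u:L_0(u)>t\}$.

The network has a matching clock. Put $\Delta=\sum_{i\in\mathcal E_0}p_i$ and $u_\ell=\sum_{k<\ell}\Delta(V_k)$. Set

$$Z^n_u=V_\ell\quad(u_\ell\le u<u_{\ell+1}),\qquad L_i^n(u)=\int_0^u\frac{p_i}{\Delta}(Z^n_v)\,dv .$$

Then $L_0^n(u_\ell)=\ell/n$. This clock separates successive jumps that occur within $o(n)$ layers.

### 4.3 Main Result: Reflection and Jumps at the Wall

**Theorem 4.2.** *Under (2), the laws of $(Z^n,L^n)$ are tight in the Skorohod topology, and every limit point is a walled process started at $V_0$.*

*For every such process, $V_t$ exists for all $t\ge0$, is positive definite, and satisfies $\bar s(V_t)\le s_*$ and (1). The law before $Z_u$ or $Z_{u-}$ first reaches a tie is unique. Moreover:*

*(a) If $\kappa\le2$, then $V$ is continuous and solves the reflected equation*

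$$dV_t=\sqrt c\,\Sigma_{\rm lin}(V_t)^{1/2}dB_t+\sum_{i\in\mathcal E}R_i(V_t)\,d\tilde L_i(t),\tag{4}$$

*where $\tilde L_i$ is continuous, nondecreasing, and grows only on $\{s_i(V_t)=s_*\}$. Along a convergent subsequence, $V^{(n)}\Rightarrow V$ in the Skorohod topology.*

*(b) If $\kappa>2$, then $Z$ is a continuous local martingale plus a sum of jumps. On the wall, the jumps $V\mapsto\Phi_i(V,a)$ have intensity $\Pi_{2/\kappa}(da)\,dL_i$.*

*(c) If $\kappa\ge4$, no tie is ever reached. The walled process is unique in law, and the whole sequence converges. In particular, $V_d\Rightarrow V_T$ whenever $d/n\to T>0$, jointly for finitely many $T$.*

Normalizing the queries gives global uniqueness in the reflecting phase too.

**Proposition 4.3 (Normalized Queries).** *Divide row $\alpha$ of $Y_\ell$ by $\sqrt{V_\ell^{\alpha\alpha}}$, and redefine $s_{(\alpha,\nu)}=D^{\alpha\nu}/\tau_0^2$. If $1<\kappa\le2$ and $\bar s(V_0)<s_*$, then $V^{(n)}$ converges on $[0,\infty)$ to the solution of (4) with $\tilde L_{(\alpha,\nu)}=\tilde L_{(\nu,\alpha)}$. This solution is unique in law.*

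### 4.4 On Freezing Across Layers

Let $\mathsf m_\ell=\operatorname{tr}(I-A_\ell)$ be the attention that layer $\ell$ places between distinct tokens. Order the values for $\ell<d$ as $\mathsf m_{(1)}\ge\mathsf m_{(2)}\ge\cdots$.

**Theorem 4.4.** *Assume (2) and $d/n\to T>0$. The total $\sum_{\ell<d}\mathsf m_\ell$ is tight, and no subsequence of it tends to zero in probability. If $\kappa\le2$, then $\mathsf m_{(1)}\to0$ in probability. If $\kappa>2$, then for every $\varepsilon>0$,*

$$\lim_{N\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sum_{k>N}\mathsf m_{(k)}>\varepsilon\Big)=0 .$$

## 5 Discussion

**Architecture Design.** Under (2), total mixing is of order one for an open range of exponents $\kappa$, because the covariance itself regulates the mixing rate. That total does not show how much of the network is used. Above $\kappa=2$, a bounded number of layers account for nearly all of it.

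**What Is Not Proved.** For the unnormalized model with $1<\kappa<4$, we do not prove uniqueness after the first tie. Beyond that time, Theorem 4.2 describes all subsequential limits. Theorem 4.4 is unaffected. The threshold $4$ comes from our method, whereas the threshold $2$ is sharp.

**Finite Networks and Training.** Our results concern attention-only networks at initialization. We give no rates or experiments, and we expect the logarithmic scaling to make convergence slow. The concern in [1, 4] about training a saturated Softmax remains.

## A Preliminaries: One-Layer Estimates

Expectations in this appendix are conditional on $V_\ell=V$. Estimates are uniform on compact subsets of $\mathcal P$. A *test function* is smooth and constant outside such a subset.

Given $X_\ell$, the matrices $Q=X_\ell W^Q/\sqrt n$, $K=X_\ell W^K/\sqrt n$ and $X_\ell W^V/\sqrt n$ are independent, with i.i.d. $\mathcal N(0,V)$ columns. By rotation invariance, $V_\ell$ is a Markov chain.

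**Lemma A.1.** *For any $b,\tau$ and any test function $f$,*

$$\mathbb Ef(V_{\ell+1})-f(V)=\frac{\mathcal Lf(V)}n+\sum_{i\in\mathcal E}\mathbb E\big[f(\Phi_i(V,a_i))-f(V)\big]+O\Big(n^{-3/2}+\frac1n\sum_{i\in\mathcal E}p_i+\sum_{i\ne j}\mathbb Ea_ia_j\Big).$$

*Proof.* Condition on $A$, which is stochastic and hence bounded. Then $X_{\ell+1}=\lambda X+\gamma\tilde X$, where $\tilde X$ has i.i.d. $\mathcal N(0,U)$ columns and $U=AVA^\top$. Thus

$$V_{\ell+1}=\lambda^2V+\tfrac{\lambda\gamma}n(X\tilde X^\top+\tilde XX^\top)+\tfrac{\gamma^2}n\tilde X\tilde X^\top .$$

Its mean is $\lambda^2V+\gamma^2U$, and its third absolute central moments are $O(n^{-3/2})$. Its covariance is $1/n$ times a polynomial in $(V,U)$. At $U=V$, this polynomial is $(2\lambda^2\gamma^2+\gamma^4)\Sigma_{\rm lin}=c\Sigma_{\rm lin}$. Taylor's formula gives

$$\mathbb E[f(V_{\ell+1})\mid A]=f(\lambda^2V+\gamma^2U)+\tfrac1n\mathcal Lf(V)+O(n^{-1}\|A-I\|+n^{-3/2}).$$

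Write $A=I+\sum_iA^iH_i$. The Softmax formula gives $0\le a_i-A^i\le a_i\sum_{j\ne i}a_j$. Finally, every $C^2$ function $F$ on $[0,1]^{\mathcal E}$ satisfies

$$F(a)-F(0)=\sum_i[F(a_i\mathbf e_i)-F(0)]+O\Big(\sum_{i\ne j}a_ia_j\Big).$$

Apply this to $f(\lambda^2V+\gamma^2U)$ as a function of the off-diagonal weights. ∎

**Lemma A.2.** *Under (2), for $i\ne j$ in $\mathcal E$ and $\varphi\in C[0,1]$,*

$$p_i=n^{-\mathcal I(s_i)+o(1)},\qquad \frac{\mathbb E[a_i\varphi(a_i)]}{p_i}=\int\varphi\,d\mu_{\kappa/s_i}+o(1),\qquad \mathbb Ea_ia_j=o(p_i+p_j).$$

*Proof.* First let $G\sim\mathcal N(-\kappa\log n,s_n\log n)$ with $s_n\to s>0$, and let $a=(1+e^{-G})^{-1}$. Since $a$ is within a factor two of $\min(1,e^G)$, Laplace's method gives $\mathbb Ea=n^{-\mathcal I(s)+o(1)}$. Here we used

$$\min_x\Big[\frac{(x+\kappa)^2}{2s}+\max(-x,0)\Big]=\mathcal I(s).$$

The law of $G$ weighted by $a$ has density proportional to

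$$(1+e^{-g})^{-1}\exp\Big(-\frac\kappa{s_n}g-\frac{g^2}{2s_n\log n}\Big).$$

Put $\theta=\kappa/s$. If $\theta<1$, dominated convergence and the substitution $g=\log\frac a{1-a}$ give the limit $a^{-\theta}(1-a)^{\theta-1}da$. If $\theta\ge1$, the total mass diverges by Fatou's lemma, while the mass of each half-line $[-N,\infty)$ stays bounded. The weighted law of $a$ then tends to the point mass at zero.

Now condition on $K$ and put $\hat V=KK^\top/n_k$. The gaps are jointly Gaussian with mean $-\kappa\log n$, and

$$\operatorname{Cov}(G_{(\alpha,\nu)},G_{(\beta,\omega)}\mid K)=\frac{\log n}{\tau_0^2}\,V^{\alpha\beta}\,(\mathbf e_\nu-\mathbf e_\alpha)^\top\hat V(\mathbf e_\omega-\mathbf e_\beta).$$

By Bernstein's inequality, $\|\hat V-V\|\le(\log n/n_k)^{1/4}$ outside an event whose probability is smaller than every power of $n$. The first two claims follow.

The tensors $\mathbf e_\alpha\otimes(\mathbf e_\nu-\mathbf e_\alpha)$ are pairwise nonparallel. Outside the exceptional event, distinct gaps therefore have correlation at most some $r\in(0,1)$. We have

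$$a_ia_j\le\sqrt{a_ia_j}\le\min(1,e^{(G_i+G_j)/2}),$$

and $(G_i+G_j)/2$ has variance at most $\big(\frac{1+r}2+o(1)\big)\max(s_i,s_j)\log n$. Since $\mathcal I$ is strictly decreasing, the last claim follows. ∎

The difference quotients defining $\mathcal J_if$ are equicontinuous in $a$. The two lemmas therefore give, under (2),

$$\mathbb Ef(V_{\ell+1})-f(V)=\sum_{i\in\mathcal E_0}p_i\,\mathcal J_if(V)+o(\Delta(V)).\tag{5}$$

Each $\mathcal J_if$ is continuous, because $\theta\mapsto\mu_\theta$ is weakly continuous.

## B SDE at the Standard Temperature

*Proof of Theorem 3.1.* Here $G_i+\log n$ has the law of $\sqrt{s_i/n_k}\sum_{k\le n_k}g_kg_k'$, for independent standard Gaussians $g_k,g_k'$. Hence, for $q=1,2$ and large $n$,

$$n^q\,\mathbb Ee^{qG_i}=(1-q^2s_i/n_k)^{-n_k/2}\longrightarrow e^{q^2s_i/2}.$$

It follows that $np_i\to e^{s_i/2}$ and $\mathbb Ea_ia_j=O(n^{-2})$, including when $i=j$. By Lemma A.1, the rescaled generator converges locally uniformly to $\mathcal L+\sum_ie^{s_i/2}\partial_i$. Its coefficients are smooth on $\mathcal P$. By the diffusion approximation theorem [15, Chapter 7], it remains to show that the limit never leaves $\mathcal P$.

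We have $\operatorname{tr}R_{(\alpha,\nu)}=\gamma^2(V^{\nu\nu}-V^{\alpha\alpha}-D^{\alpha\nu})$. The two orientations of a pair therefore contribute at most

$$\gamma^2\big(e^{s_{(\alpha,\nu)}/2}-e^{s_{(\nu,\alpha)}/2}\big)(V^{\nu\nu}-V^{\alpha\alpha})\le0$$

to the drift of the trace. So the trace is a nonnegative local supermartingale, which gives (1).

The drift of $\log\det V$ is $-2\gamma^2\sum_ie^{s_i/2}-cm(m+1)/2$, and its quadratic variation is $2cmt$. As the trace is almost surely bounded, the determinant cannot vanish in finite time. ∎

## C The Walled Limit

### C.1 Tightness

**Lemma C.1.** *The sequence $(Z^n,L^n)$ is tight, and its limit points are walled processes.*

*Proof.* The function $h=\operatorname{tr}V-\log\det V$ has compact sublevel sets, and $h\ge\max(1,\operatorname{tr}V/2)$. We have

$$\operatorname{tr}\Phi_i(V,a)\le(1+a)\operatorname{tr}V,\qquad \Phi_i(V,a)\succeq(I+\gamma^2aH_i)V(I+\gamma^2aH_i)^\top .$$

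In particular, $\det\Phi_i\ge(1-\gamma^2a)^2\det V$. Since $\mathcal Lh$ is constant, $\mathcal J_ih\le Ch$ on all of $\mathcal P$, for every $i\in\mathcal E_0$.

Apply (5) to a smooth truncation $f$ of $h$ at a level far above $r$. For large $n$, the process $e^{-2Cu_\ell}f(V_\ell)$, stopped when $h>r$, is a supermartingale. Hence

$$\limsup_n\mathbb P\Big(\sup_{v\le u}h(Z^n_v)>r\Big)\le e^{2Cu}h(V_0)/r .$$

This is compact containment. On compact sets $\Delta\to0$, and (5) for $f$ and $f^2$ verifies Aldous's criterion for $f(Z^n)$, for every test function $f$. The $L_i^n$ are 1-Lipschitz. Tightness follows.

The Lipschitz bound also makes $\int g(Z^n)\,dL_i^n$ converge along convergent subsequences, for continuous $g$. So (5) passes to the martingale property. Finally, Lemma A.2 gives $p_i/\Delta\to0$ locally uniformly on the open set where $i$ is inactive. The limit $dL_i$ therefore does not charge that set. ∎

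The martingale property determines the semimartingale characteristics [16, Theorem II.2.42]. Every walled process thus has the form

$$Z_u=Z_0+M_u+\sum_{i\in\mathcal E}\int_0^u\mathbf 1_{\{s_i\le\kappa\}}R_i(Z)\,dL_i+\sum_{v\le u}(Z_v-Z_{v-}).\tag{6}$$

Here $M$ is a continuous local martingale with bracket $c\int\Sigma_{\rm lin}(Z)\,dL_0$. The jumps $Z\mapsto\Phi_i(Z,a)$ have compensator $\mathbf 1_{\{s_i>\kappa\}}\Pi_{\kappa/s_i}(da)\,dL_i$. After enlarging the probability space if necessary, each jump carries its mark $(i,a)$.

### C.2 Lemmas on the Geometry of the Wall

The key fact is that a small push from one face never carries the covariance across another.

**Lemma C.2.** *Let $i=(\alpha,\nu)$ satisfy $s_i(V)=\bar s(V)$.*

*(i) $\operatorname{tr}\Phi_i(V,a)\le\operatorname{tr}V-\gamma^2a(1-a)D^{\alpha\nu}$.*

*(ii) If $s_j(V)=\bar s(V)$ and the pair $j$ contains $\alpha$, then $\partial_is_j(V)<0$. If $j$ does not contain $\alpha$, then $\Phi_i$ leaves $s_j$ unchanged.*

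*(iii) For each compact $\mathcal K$ there is $a_{\mathcal K}>0$ such that $\bar s(\Phi_i(V,a))\le\bar s(V)$ whenever $V\in\mathcal K$ and $a\le a_{\mathcal K}$.*

*Proof.* Realize $V$ as the Gram matrix of vectors $x^\beta$. Write $N_\beta=|x^\beta|^2$ and $D=D^{\alpha\nu}$. Comparing $i$ with $(\nu,\alpha)$ gives $N_\alpha\ge N_\nu$. Then (i) follows from

$$|(1-a)x^\alpha+ax^\nu|^2=(1-a)N_\alpha+aN_\nu-a(1-a)D .$$

For (ii), only row and column $\alpha$ change, and for $\beta\ne\alpha$,

$$\partial_iN_\alpha=\gamma^2(N_\nu-N_\alpha-D)<0,\qquad\partial_iD^{\alpha\beta}=\gamma^2(D^{\nu\beta}-D^{\alpha\beta}-D).$$

If $j=(\beta,\alpha)$, maximality gives $D^{\nu\beta}\le D^{\alpha\beta}$, so $\partial_is_j<0$.

If $j=(\alpha,\beta)$, then $D^{\alpha\beta}=D$, and it suffices to prove $D^{\nu\beta}\le2D$. Put $N=\max(N_\nu,N_\beta)$. Ptolemy's inequality for $0,x^\alpha,x^\nu,x^\beta$ gives $N_\alpha D^{\nu\beta}\le4ND$. Maximality gives $ND^{\nu\beta}\le N_\alpha D$. Multiplying the two yields $(D^{\nu\beta})^2\le4D^2$.

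If (iii) fails, there are fixed $i,j$ and sequences $V_k\to V$, $a_k\downarrow0$, with $i$ maximal at $V_k$ and

$$s_j(\Phi_i(V_k,a_k))>\bar s(V_k)\ge s_j(V_k).$$

Then $j$ contains $\alpha$, both pairs are maximal at $V$, and $\partial_is_j(V)\ge0$. This contradicts (ii). ∎

**Lemma C.3.** *Every walled process has $\sum_{i\in\mathcal E}L_i(\infty)<\infty$, and $\operatorname{tr}Z$ is a supermartingale. If $\kappa\le2$ and $\bar s(Z_0)\le s_*$, then $Z$ is continuous, $\bar s(Z)\le s_*$, and $L_0$ is strictly increasing.*

*Proof.* We have $\int(1-a)\,d\mu_\theta=\min(1,\theta)$. By Lemma C.2(i), every active pair satisfies $\mathcal J_i\operatorname{tr}\le-c_1/\operatorname{tr}V$, where $c_1=\gamma^2\tau_0^2\min(s_*,\kappa)$. Hence

$$\operatorname{tr}Z_u+c_1\sum_{i\in\mathcal E}\int_0^u\frac{dL_i}{\operatorname{tr}Z}$$

is a nonnegative supermartingale. It is almost surely bounded, which proves the first assertion.

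Let $\kappa\le2$. Stop at the first time $\eta$ at which $Z$ leaves a compact $\mathcal K$ or makes a jump with $a>a_{\mathcal K}$. Before $\eta$, no jump increases $\bar s$. While $\bar s>s_*$, the martingale in (6) is constant, so $\bar s(Z)$ is absolutely continuous apart from its jumps. Its derivative is almost everywhere that of some maximal $s_j$, which is nonpositive by Lemma C.2(ii). Thus $\bar s\le s_*$ before $\eta$.

Since $s_*\le\kappa$, the jump compensator vanishes on $[0,\eta]$. There is therefore no jump up to and including $\eta$. Letting $\mathcal K$ exhaust $\mathcal P$ proves continuity and confinement.

If $L_0$ were constant on an interval, $\bar s$ would equal $s_*$ throughout it. At almost every such time some pair has $\dot L_i>0$. Then $s_i=s_*$, and $\frac d{du}s_i<0$ by Lemma C.2(ii). This contradicts $s_i\le s_*$ just before that time. ∎

### C.3 Uniqueness Before the First Tie

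**Lemma C.4.** *The law of a walled process from $V_0$ is unique until $Z_u$ or $Z_{u-}$ reaches a tie.*

*Proof.* Conditioned at a stopping time, a walled process restarts as a walled process. A càdlàg path makes finitely many moves of a given size in finite time. So it suffices to find, around each non-tie point, a neighbourhood $O$ from every point of which the law is unique up to and including the exit. For $\kappa\le2$, only points with $\bar s\le s_*$ matter.

*Inside the wall.* Here $Z$ is the free diffusion, whose coefficients are smooth.

*Outside the wall.* Here $\kappa>2$, one pair $i$ is active, and $\theta=\kappa/s_i$ stays in a compact subset of $(0,1)$. By (3), $Z$ can be driven by a Poisson measure of intensity $du\,dx$, with the point $x>0$ producing the odds

$$w=\Big(\frac{\sin\pi\theta}{\pi\theta x}\Big)^{1/\theta}.$$

Both $a$ and $|\partial a/\partial\theta|\le Ca(1-a)(1+|\log x|)$ have integrable bounds that are uniform in $\theta$. The jump coefficient is therefore Lipschitz in $L^1(dx)$. Gronwall's inequality gives pathwise uniqueness, and hence uniqueness in law.

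*On one face.* Let $i=(\alpha,\nu)$ be the only pair that can be active on $\bar O$, and put $z=s_*-s_i$. We make $z$ autonomous by a time change and a change of measure, as is classical for reflection [17, Section IV.7].

*Step 1: preparation.* For small $O$, Lemma C.2 gives $\partial_iz>0$ on $\bar O$. Choose a small $a_1>0$ and a smooth family of increasing diffeomorphisms $y(V,\cdot)$ of $[0,1]$ such that

$$y(V,a)=z(\Phi_i(V,a))-z(V)\qquad(a\le a_1).$$

The map $\Phi_i$ multiplies $D^{\alpha\nu}$ by $1-\gamma^2a(2-a)$. We may therefore shrink $O$ so that every jump with $a>a_1$ exits.

If $z<0$ initially, the previous case applies until $z\ge0$. So assume $z_0\ge0$. Before the exit, jumps increase $z$, and $z$ cannot decrease while it is negative. Hence $z\ge0$, and $dL_i$ is carried by $\{z=0\}$.

Also, $L_0$ is strictly increasing. For $\kappa\le2$ this is Lemma C.3. For $\kappa>2$, an interval of constancy would have $z\equiv0$ and an infinite jump compensator, which is impossible.

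*Step 2: standardizing the noise.* Use the bracket $r$ of the continuous martingale part of $z$ as time. Then $M$ is the integral of a smooth invertible matrix against a Brownian motion $B$. By a smooth rotation, we arrange that the continuous martingale part of $z$ is $B^1$.

For $\kappa\le2$, put $d\Lambda=\partial_iz\,dL_i$. For $\kappa>2$, put $\theta=2/\kappa$. The image of $\Pi_\theta$ under $y(V,\cdot)$ is $\rho(V,y)\Pi_\theta(dy)$, where

$$\rho=\Big(\frac ay\Big)^{-1-\theta}\Big(\frac{1-a}{1-y}\Big)^{\theta-1}\frac{\partial a}{\partial y}$$

is smooth and positive on $[0,1]$. In this case put $d\Lambda=\rho(Z,0)\,dL_i$.

Stop additionally when $r+\Lambda$ reaches an arbitrary constant. The $dr$-drift of $z$ is bounded, and $\rho(V,0)/\rho(V,y)=1+O(y)$. Girsanov's theorem therefore gives an equivalent measure under which that drift vanishes and the marks $y$ have compensator $\Pi_\theta(dy)\,d\Lambda$. We keep the name $B$ for the new Brownian motion.

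Continue the noises independently after the stopping time. The points $(\Lambda,y)$ then form a Poisson process independent of $B$. Indeed, for deterministic bounded $g$ and $\phi\ge0$, with compact support in $[0,\infty)$ and $[0,\infty)\times(0,1]$, the processes

$$\exp\Big(\sqrt{-1}\int g\cdot dB+\tfrac12\int|g|^2dr\Big),\qquad\exp\Big(-\sum\phi(\Lambda,y)+\iint(1-e^{-\phi})\,d\Pi_\theta\,d\Lambda\Big)$$

are bounded orthogonal martingales. Their product has mean one, which identifies the joint law.

*Step 3: solving the equation.* For $\kappa>2$, let $S(v)$ be the sum of the marks with $\Lambda\le v$. This is a strictly increasing subordinator. The mark at level $v$ occurs when $\Lambda$ first reaches $v$, because the other times form a predictable set of zero $d\Lambda$-measure. For $\kappa\le2$, let $S(v)=v$. In both cases, before stopping,

$$z_r=z_0+B^1_r+S(\Lambda_r).$$

Put $\beta_r=\sup_{r'\le r}(-z_0-B^1_{r'})^+$. Since $z\ge0$, we have $S(\Lambda_r)\ge\beta_r$. If $v<\Lambda_r$, there is $r'\le r$ with $z_{r'}=0$ and $\Lambda_{r'}>v$, so $S(v)\le\beta_r$. Consequently

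$$\Lambda_r=\inf\{v:S(v)>\beta_r\}.$$

Thus $\Lambda$ and the marked jump times are fixed functionals of $B$ and the Poisson process.

Now $(Z,L_0,L_i)$ solves a Lipschitz SDE driven by these objects, with a jump coefficient whose size and Lipschitz constant are $O(y)$. It is the limit in probability of its Euler scheme, so it too is a fixed functional of them. The same holds for the Girsanov density. Undoing the change of measure and the time change proves uniqueness. ∎

### C.4 Absence of Ties

The next inequality uses the computation behind the classical $\cos\pi\rho$ theorem for entire functions.

**Lemma C.5.** *If $0<\theta\le1/2$ and $P$ is a complex polynomial with $P(0)\ne0$, then*

$$\int\log\Big|\frac{P(a)}{P(0)}\Big|\,\Pi_\theta(da)\ge-\frac{\deg P}\theta .$$

*Proof.* For $\xi\notin(-\infty,0]$, integration by parts gives

$$\frac{\sin\pi\theta}\pi\int_0^\infty\log(1+\xi w)\,w^{-1-\theta}dw=\frac{\xi^\theta}\theta .$$

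The real part of this identity extends to all $\xi$ by continuity. Each factor of $P(a)/P(0)$ has the form

$$1+\eta a=\frac{1+(1+\eta)w}{1+w}.$$

It contributes $(\operatorname{Re}(1+\eta)^\theta-1)/\theta$. This is at least $-1/\theta$, because $\theta\le1/2$. ∎

**Lemma C.6.** *If $\kappa\ge4$, then almost surely neither $Z_u$ nor $Z_{u-}$ is ever a tie.*

*Proof.* Active pairs have $\theta=\kappa/s_i\le2/\kappa\le1/2$. Fix a smooth increasing concave $F$ on $\mathbb R$, with $F'\le1$ and $F(x)=\log x$ for large $x$.

*Step 1: on the wall.* For pairs $j\ne j'$ and $k$, put $\psi=(s_k-s_*,\,s_j-s_{j'})$. We show that the zero set of $\psi$ is never reached.

The $V^{\alpha\alpha}$ and $D^{\alpha\nu}$ form linear coordinates, and $s_j,s_{j'}$ are products of different pairs of them. So $d(s_j-s_{j'})\ne0$. On $\{\psi=0\}$ this differential annihilates the scaling direction $V$, whereas $ds_k$ does not. The two differentials are therefore independent there.

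Let $\Gamma$ be the $2\times2$ diffusion matrix of $\psi$ under $\mathcal L$, plus $|\psi|^2I$. It is smooth and positive definite. Put $\xi=\Gamma^{-1/2}\psi$ and $g=-\log|\xi|$.

On a compact set $\mathcal K$, the function $\xi$ has bounded drift and diffusion matrix $I+O(|\xi|)$ under $\mathcal L$. Since $\log|\xi|$ is harmonic in the plane,

$$\mathcal LF(g)=F'(g)\,O(|\xi|^{-1})+\tfrac12F''(g)\,|\xi|^{-2}(1+O(|\xi|)).$$

This is bounded above, as $F''(g)=-g^{-2}$ near $\xi=0$.

For an active pair $i$, identify $\mathbb R^2$ with $\mathbb C$ and let $P(a)=\Gamma(V)^{-1/2}\psi(\Phi_i(V,a))$. This polynomial has degree at most four, and

$$g(\Phi_i(V,a))-g(V)\le-\log|P(a)/P(0)|+Ca .$$

Concavity of $F$ and Lemma C.5 give $\mathcal J_iF(g)\le4/\theta+C$, which is bounded on $\mathcal K$.

Truncate $F$ smoothly beyond the argument $N$, so that $F(g)$ becomes smooth. The upper bounds persist on $\{g<N\}$. By optional stopping, the probability that $g$ reaches $N$ by time $u$, before leaving $\mathcal K$, is $O((1+u)/\log N)$. Here we used $\psi(V_0)\ne0$. Let $N\to\infty$, and then let $\mathcal K$ exhaust $\mathcal P$.

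*Step 2: outside the wall.* Start from a point with $\bar s>s_*$ and $s_j\ne s_{j'}$. There is no diffusion until $\bar s\le s_*$. The jump estimate above, now with $g=-\log|s_j-s_{j'}|$, shows that $\{s_j=s_{j'}\}$ is not reached up to and including that time.

*Step 3: conclusion.* Consider the closed set where $\bar s\ge s_*$ and $s_j=s_{j'}$ for some pairs $j\ne j'$. It contains all ties. Suppose $Z$ or its left limit first reaches it at a finite time $\zeta$.

If $\bar s(Z_{\zeta-})>s_*$, Step 2 applied at a rational time just before $\zeta$ gives a contradiction. If $\bar s(Z_{\zeta-})<s_*$, there is no jump at $\zeta$, so the set is not reached.

If $\bar s(Z_{\zeta-})=s_*$, Step 1 shows that the values $s_j(Z_{\zeta-})$, $j\in\mathcal E$, are distinct. A jump can equalize two of them only when $a$ is a root of a nonzero polynomial. Such jumps have zero compensator, so they do not occur. ∎

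### C.5 Proofs of the Main Results

Along a convergent subsequence, we use Skorohod's representation to assume that $(Z^n,L^n)\to(Z,L)$ almost surely.

*Proof of Theorem 4.2.* Lemma C.1 gives tightness and identifies the limit points. Lemma C.3 gives $L_0(\infty)=\infty$ and (1). Each $\sigma(t)$ is a point of right increase of $L_0$, so right continuity gives $\bar s(V_t)\le s_*$. Lemma C.4 gives uniqueness before the first tie.

For (a), $Z$ is continuous and $L_0$ is strictly increasing. The inverses of $L_0^n$ therefore converge locally uniformly to $\sigma$, and $V^{(n)}\to V$. Time-changing (6) gives (4).

For (b), every active pair has $s_i\ge s_*>\kappa$, so the drift in (6) vanishes. On the wall, $\kappa/s_*=2/\kappa$.

For (c), Lemmas C.4 and C.6 give uniqueness, and hence convergence of the whole sequence. Fix $T>0$. If $\bar s(V_{T-})<s_*$, then $\sigma$ is continuous at $T$ and $Z$ is continuous at $\sigma(T)$. In that case $u_d\to\sigma(T)$ and $V_d=Z^n_{u_d}\to V_T$.

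It remains to exclude $s_i(V_{T-})=s_*$. On this event, $i$ is the only pair that can be active just before $\sigma(T-)$, and its small jumps increase $z=s_*-s_i$. Since $z(V_t)\ge0=z(V_{T-})$, the continuous part $z^c$ of $z(V)$ satisfies

$$z^c(T)=\min_{[T-\delta,T]}z^c$$

for all small $\delta$. But $z^c$ has locally bounded drift, and its volatility has a positive left limit at $T$. Its increments on $[T-\delta,T]$, rescaled diffusively and divided by the volatility at $T-\delta$, converge in law to Brownian motion. The probability of the displayed equality therefore tends to zero as $\delta\to0$. ∎

*Proof of Proposition 4.3.* Normalizing the queries does not change the correlations of the gaps. So Appendix A and Lemma C.1 hold with the new $s_i$. Parts (ii) and (iii) of Lemma C.2 follow directly from the formula for $\partial_iD^{\alpha\beta}$. They give confinement, continuity and strict increase of $L_0$, as in Lemma C.3.

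Now $p_{(\alpha,\nu)}=p_{(\nu,\alpha)}$ exactly, so the corresponding local times agree. Their joint contribution to the trace is $-2\gamma^2\tau_0^2s_*\,dL_{(\alpha,\nu)}$. The supermartingale argument again gives $L_0(\infty)=\infty$. Every limit point thus solves (4) with symmetric local times.

For uniqueness, let $M$ be the martingale part of a solution $V$. Put $P_{\alpha\nu}=(\mathbf e_\alpha-\mathbf e_\nu)(\mathbf e_\alpha-\mathbf e_\nu)^\top=-H_{(\alpha,\nu)}-H_{(\nu,\alpha)}$. Solve the linear equation

$$d\Xi=\Big(\tfrac12\,dM\,V^{-1}-\tfrac{c(m+1)}8\,dt-\gamma^2\sum_{\alpha<\nu}P_{\alpha\nu}\,d\tilde L_{(\alpha,\nu)}\Big)\Xi,\qquad\Xi_0=V_0^{1/2}.$$

Since $dM\,V^{-1}dM=c(m+1)V\,dt$, the process $V$ solves the linear equation satisfied by $\Xi\Xi^\top$. Hence $V=\Xi\Xi^\top$.

The martingale $d\mathsf B=\Xi^{-1}dM\,\Xi^{-\top}$ has constant covariance $c\Sigma_{\rm lin}(I)$, so it is a Brownian motion. The noise in the equation for $\Xi$ is $\frac12\Xi\,d\mathsf B$.

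Finally, $P_{\alpha\nu}\Xi$ is an outward normal on the corresponding face of the convex set

$$\{\Xi:\ |\Xi^\alpha-\Xi^\nu|^2\le\tau_0^2s_*\ \text{for all }\alpha,\nu\},$$

where $\Xi^\alpha$ denotes a row. An SDE with Lipschitz coefficients and normal reflection in a convex domain is pathwise unique [18]. So the laws of $\Xi$ and $V$ are unique. ∎

*Proof of Theorem 4.4.* Write $a_{i,\ell}$ for the weights in layer $\ell$. The Softmax formula gives

$$\tfrac1m\sum_ia_{i,\ell}\le\mathsf m_\ell\le\sum_ia_{i,\ell}.$$

For continuous $\varphi\ge0$, let $S_n(\varphi)=\sum_{\ell<d}\sum_ia_{i,\ell}\,\varphi(a_{i,\ell})$. By Lemma A.2 and compact containment, its compensator is

$$C_n(\varphi)=\sum_{i\in\mathcal E}\int_0^{u_d}\Big(\int\varphi\,d\mu_{\kappa/s_i(Z^n)}+o(1)\Big)dL^n_i .$$

Along a convergent subsequence, $\sigma(T/2)\le\liminf u_d\le\limsup u_d\le\sigma(T)<\infty$. Lenglart's inequality states that

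$$\mathbb P(S_n\ge\varepsilon)\le\delta/\varepsilon+\mathbb P(C_n\ge\delta).$$

With $\varphi=1$, this gives tightness of the total.

Suppose $S_n(1)\to0$ in probability along a subsequence. Its increments are bounded, so the reverse Lenglart inequality gives $C_n(1)\to0$. Any limit $Z$ is then the free diffusion on $[0,T/2]$, and remains in $\{\bar s\le s_*\}$. This contradicts the support theorem, since $\mathcal L$ is elliptic on the connected set $\mathcal P$.

If $\kappa\le2$, take $\varphi(a)=a$. Lemma C.3 gives $s_i(Z)\le s_*\le\kappa$, so $\int a\,d\mu_{\kappa/s_i(Z)}=0$. Thus $\sum_{\ell,i}a_{i,\ell}^2\to0$ in probability, and so does $\mathsf m_{(1)}$.

If $\kappa>2$, take $\mathbf 1_{[0,\eta]}\le\varphi\le\mathbf 1_{[0,2\eta]}$. Active pairs have $\theta\le2/\kappa<1$, and

$$\sup_{0<\theta\le2/\kappa}\mu_\theta([0,2\eta])\le C\eta^{1-2/\kappa}.$$

The sum of all weights below $\eta$ therefore tends to zero in probability, as $n\to\infty$ and then $\eta\to0$. At most $S_n(1)/\eta$ layers contain a larger weight, and this number is tight for each fixed $\eta$. The last assertion follows. ∎
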